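# Modeling Within-Subject Correlation Improves Minimax Rates in Ultra-high Dimensional Single-Index Models with an Exogenous Phenotype

Claude

*Autonomous unpublished manuscript*

## Abstract

In marginal regression for longitudinal data, a correct correlation model is usually expected to improve constants. We show that it can improve rates of convergence. We study binary responses whose log odds is an unknown bounded, nonconstant function of an index, with smoothness $r>2$. The index combines $p$ time-invariant covariates, at most $s$ of them active, with one time-varying phenotype. The phenotype is independent of these covariates and has a known, sufficiently spread density.

For standard normal time-invariant covariates, we determine the minimax rates for the link and for the unit-norm index coefficients, for all $(n,p,s)$ and in two models. If within-subject dependence is unrestricted, both rates contain the term $\min\{1,s\log(1+\sqrt p/s)/n\}$. If two visits have an unknown constant nonnegative correlation, this term disappears. Each coefficient is then root-$n$ estimable and the link is consistently estimable, with no sparsity and no restriction on $p$. For links of bounded variation, the faster link rate holds up to logarithmic factors for unknown nondegenerate sub-Gaussian designs, including discrete genotypes.

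**Keywords:** Deconvolution; Longitudinal data; Minimax rate; Single-index model; Within-subject correlation.

## 1. Introduction

Many cohort studies record a disease indicator at several visits, together with phenotypes that change over time and a very large number of genetic markers that do not. A single-index model combines these risk factors into one score and passes it through an unknown link. The coefficients give the weight of each factor, and the shape of the link describes how genotype and phenotype interact.

Green, Lian, Yu and Zu [8] fit such a model to diabetes status in the Framingham study, with 878 subjects and more than 50,000 markers. They use a penalized version of the quadratic inference function of Qu, Lindsay and Li [17]. Like the estimating equations of Liang and Zeger [14], this method uses correlation to weight the equations for the mean, and is designed to remain valid when the working correlation is wrong. Their theory concerns a local minimizer, and requires the active coefficients to be few and large enough to be selected. It leaves two questions open. How well can the link and the coefficients be estimated when selection is impossible? How much can within-subject correlation contribute?

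In fixed dimension, the usual answer to the second question is a constant factor. This is so for regression coefficients [14, 17], for joint equations for means and covariances [16], and for kernel regression [22]. We prove that in high dimension the contribution can be a power of $n$, or the difference between consistency and impossibility. Our setting has one exogenous phenotype with a known, well-spread density. The exact rates are for standard normal time-invariant covariates, and a further theorem treats general covariates and links of bounded variation.

The mechanism is as follows. The part of the genetic score that a fitted index misses acts as a random shift of the link. From the conditional mean, a blurred link is hard to distinguish from a flatter one. The shift is the same at every visit, however, so it also appears in the within-subject covariance. We show that it can be separated there from an unknown constant correlation, at the root-$n$ rate and whatever the dimension.

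Several lines of earlier work are close to ours. Gaïffas and Lecué [7] and Alquier and Biau [1] study prediction in single-index models, where the error in the index enters at first order. Sawaya, Uematsu and Imaizumi [18] estimate the link itself by deconvolving an estimated index, following Fan and Truong [6]. They obtain a logarithmic rate for independent observations, Gaussian covariates, a monotone link and $p\asymp n$. The term $s\log(1+\sqrt p/s)/n$ is known from sparse detection and quadratic functional estimation; see Ingster, Tsybakov and Verzelen [11], Collier, Comminges and Tsybakov [3], and Verzelen and Gassiat [21]. We adapt their arguments for the model with unrestricted dependence.

The random shift is a Berkson error [5]. Learning an error law from replicates goes back to Kotlarski [12]; see also Delaigle, Hall and Meister [4]. Schennach [19] proves identification and consistency in Berkson regression from a second outcome with an independent error. Here the responses are binary and their errors have an unknown correlation. We also use average derivatives from Härdle and Stoker [9], inverse density weighting from Lewbel [13], and deconvolution by low-order moments from Carroll and Hall [2].

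Our contributions are the separation of the shift from the correlation, the resulting gap between the two models, and matching bounds for all $(n,p,s)$. Our design assumptions differ from those of [8], so the two sets of results are not nested.

## 2. Semiparametric Model and Estimating Functions

### 2.1. Model

We observe $n\ge5$ independent copies of $(\mathbf S,\mathbf V,\mathbf Y)$. Here $\mathbf S\in\mathbb R^p$ is time-invariant, $\mathbf V=(V_1,\dots,V_T)$ is a phenotype, and $\mathbf Y\in\{0,1\}^T$. The number of visits $T\ge2$ is fixed. We assume

$$E(Y_t\mid \mathbf S,\mathbf V)=\mu(V_t+U),\qquad U=\mathbf S^{\mathrm T}\boldsymbol\beta,\qquad \mu=\frac{e^\eta}{1+e^\eta}.\tag{1}$$

The link $\eta$ is unknown, $\|\boldsymbol\beta\|\le1$, and $\boldsymbol\beta$ has at most $s$ nonzero entries, where $1\le s\le p$. No minimum signal is required. The phenotype $\mathbf V$ is independent of $\mathbf S$. We write $f$ for the density of $(V_1,V_2)$ and $f_1$ for that of $V_1$.

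Put $\theta=\|\boldsymbol\beta\|^2$. Under the usual convention of unit norm and positive first entry, the index vector is
$$\boldsymbol\alpha=(\alpha_0,\dots,\alpha_p)^{\mathrm T}=(1,\boldsymbol\beta^{\mathrm T})^{\mathrm T}/\sqrt{1+\theta}.$$

The **marginal model** $\mathcal M$ consists of all laws satisfying (1). The **correlation model** $\mathcal C\subset\mathcal M$ also requires
$$\operatorname{Corr}(Y_1,Y_2\mid\mathbf S,\mathbf V)=\rho\quad\text{for an unknown constant }\rho\in[0,1].$$
It contains the independence, exchangeable, autoregressive and unstructured models whose $(1,2)$ entry is nonnegative. With $a=\{\mu(1-\mu)\}^{1/2}$, the requirement reads

$$E(Y_1Y_2\mid\mathbf S,\mathbf V)=F(V_1+U,V_2+U),\qquad F=\mu\otimes\mu+\rho\,a\otimes a,\tag{2}$$

where $(\mu\otimes\mu)(x,y)=\mu(x)\mu(y)$.

### 2.2. Estimating Functions

In this subsection and in Section 3, $\mathbf S\sim N(0,\mathbf I_p)$. Let $\phi_\tau$ be the $N(0,\tau)$ density. Let $P_\tau G(x)=EG(x+\sqrt\tau N)$, where $N$ is standard normal. Put $w_j=\phi_3^{(j)}$ and $\mathbf w=(w_0,\dots,w_m)^{\mathrm T}$, where $m$ is the fixed integer of Lemma 1. Integration by parts and Stein's identity give

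$$\kappa_j:=\int w_jP_\theta\mu'=-E\frac{Y_1w_{j+1}(V_1)}{f_1(V_1)},\qquad E\frac{Y_1w_j(V_1)\mathbf S}{f_1(V_1)}=\kappa_j\boldsymbol\beta.\tag{3}$$

For $0\le t\le1$, let $\Phi_t$ be the $N(0,3\mathbf I_2-t\mathbf 1\mathbf 1^{\mathrm T})$ density. For $0\le j,l\le m$, define

$$A_j(t)=E\frac{Y_1\phi_{3-t}^{(j)}(V_1)}{f_1(V_1)},\qquad B_{jl}(t)=E\frac{Y_1Y_2\,\partial_1^j\partial_2^l\Phi_t(V_1,V_2)}{f(V_1,V_2)},\qquad \boldsymbol\Gamma(t)=\mathbf B(t)-\mathbf A(t)\mathbf A(t)^{\mathrm T}.\tag{4}$$

The matrix $\boldsymbol\Gamma(t)$ measures the within-subject covariance left after removing a common normal shift of variance $t$. In $\mathcal C$ it has rank at most one at $t=\theta$. It does not involve the observed $\mathbf S$.

## 3. Deconvolution for Ultra-high Dimensional Data

Let $\chi$ be smooth, even, supported in $[-1,1]$, and equal to one near zero. For a bandwidth $h$ and $t\le4$, put $\lambda=8/(8-t)$ and

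$$H_y(x)=\frac1{2\pi}\int\chi(\xi)e^{y\xi^2+i\xi x}d\xi,\qquad K_t(x)=\frac{\sqrt\lambda}{h}\,e^{-\lambda x^2/16}\,H_{\lambda t/(2h^2)}\!\left(\frac{\lambda x}{h}\right).$$

The function $K_t$ is a superposition of the shifted heat kernels $\phi_{8-t}(x-8i\xi/h)$, with weights that do not depend on $t$. Hence $P_\tau K_t=K_{t-\tau}$.

Given an estimate $\hat{\boldsymbol\beta}$ and an estimate $\hat\sigma^2$ of $\sigma^2=\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2$, we use

$$\hat\mu(u)=\mathbb E_n\frac{Y_1K_{\hat\sigma^2}(V_1+\mathbf S^{\mathrm T}\hat{\boldsymbol\beta}-u)}{f_1(V_1)},\tag{5}$$

where $\mathbb E_n$ is an average over fresh subjects. The two models differ in how accurately $\sigma^2$ can be estimated.

## 4. Asymptotic Properties

Fix $r>2$ and put $k=\lceil r\rceil-1$. We use the following assumptions.

**(A1)** The functions $\eta,\dots,\eta^{(k)}$ are bounded by $L$ on $\mathbb R$, and $|\eta^{(k)}(x)-\eta^{(k)}(y)|\le L|x-y|^{r-k}$. Also $\max_{|x|,|y|\le1}|\eta(x)-\eta(y)|\ge c_0>0$. For the lower bounds, $c_0$ is sufficiently small in terms of $r,L,T$.

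**(A2)** The density $f$ is known and $f\ge f_0\,\phi_6\otimes\phi_6$ for some $f_0>0$. Each $V_t$ has a bounded density.

**(A3)** $\mathbf S\sim N(0,\mathbf I_p)$.

**(A4)** $E\mathbf S=0$, $Ee^{\mathbf v^{\mathrm T}\mathbf S}\le e^{\|\mathbf v\|^2/2}$ for all $\mathbf v$, and $\lambda_{\min}(E\mathbf S\mathbf S^{\mathrm T})\ge c_S>0$.

The link need not be monotone. Assumption (A2) holds for any nonsingular multivariate $t$ phenotype, and for a normal phenotype with enough spread. Assumption (A4) is a weaker alternative to (A3). It covers independent centered genotypes with allele frequencies bounded away from zero and one. After rescaling, it also covers independent, uniformly nondegenerate blocks of bounded size.

Constants, including those in $\asymp$, depend only on $T$ and the constants in these assumptions. They never depend on $n,p,s$. For a model $\mathcal P$, restricted by the stated assumptions, define

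$$R_\eta(\mathcal P)=\inf_{\hat\eta}\sup_{\mathcal P}\sup_{|u|\le1}E|\hat\eta(u)-\eta(u)|,\qquad R_\alpha(\mathcal P)=\inf_{\hat{\boldsymbol\alpha}}\sup_{\mathcal P}\sup_{\|\mathbf v\|=1}E|\mathbf v^{\mathrm T}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)|.$$

The rates are expressed through

$$\epsilon_n^2=1\wedge\frac{s\log(ep/s)}n,\qquad \Delta_n=1\wedge\frac{s\log(1+\sqrt p/s)}n,$$

$$\ell_n=\log(e+n\epsilon_n^{2r+1}),\qquad \psi_n=n^{-r/(2r+1)}+(\epsilon_n^2/\ell_n)^{r/2}.$$

**Theorem 1.** *(Minimax rates in the marginal model.) Under (A1)–(A3), for all $n,p,s$,*
$$R_\eta(\mathcal M)\asymp\psi_n+\Delta_n,\qquad R_\alpha(\mathcal M)\asymp n^{-1/2}+\Delta_n.$$
*These rates are attained using the first visit alone. Moreover, any interval for $\eta(0)$ or $\alpha_0$ with coverage at least $0.95$ throughout $\mathcal M$ has expected length at least $c\Delta_n$ at some law with conditionally independent responses.*

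**Theorem 2.** *(Minimax rates in the correlation model.) Under (A1)–(A3), for all $n,p,s$,*
$$R_\eta(\mathcal C)\asymp\psi_n,\qquad R_\alpha(\mathcal C)\asymp n^{-1/2}.$$

We always have $\psi_n\le C(\log n)^{-r/2}$. Also, $\psi_n\asymp n^{-r/(2r+1)}$ exactly when $n\epsilon_n^{2r+1}$ is bounded. This gives Table 1.

**Table 1.** Necessary and sufficient conditions under (A1)–(A3).

| Goal | Marginal model | Correlation model |
|---|---|---|
| Root-$n$ coefficients, when $p\ge s^3$ | $s\log(ep)=O(n^{1/2})$ | No condition |
| Link at rate $n^{-r/(2r+1)}$, when $p\ge s^3$ | $s\log(ep)=O(n^{(r+1)/(2r+1)})$ | $s\log(ep)=O(n^{(2r-1)/(2r+1)})$ |
| Consistent link, when $s=p$ | $p=o(n^2)$ | No condition |

For example, let $r=4$, $s\asymp n^{3/4}$ and $p=n^3$. The link has minimax rate $n^{-1/4}\log n$ in $\mathcal M$ and $n^{-4/9}$ in $\mathcal C$. Theorem 1 also gives the rate for a single visit. Thus, in this example, $n$ subjects seen twice under $\mathcal C$ give a polynomially smaller risk than $2n$ subjects seen once.

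For the coefficients, the whole gap lies in the normalizing factor $\sqrt{1+\theta}$, that is, in the total strength of the genetic score. The ratios $\alpha_j/\alpha_0$ are root-$n$ estimable in both models. The last part of Theorem 1 shows that intervals valid under arbitrary dependence cannot share the gain.

The next result shows that the gain for the link does not depend on normality.

**Theorem 3.** *(General covariates.) Assume (A1), (A2) and $\int|\eta'|\le L$.*

*(i) Let $\mathbf S$ have any law with mean zero. Let $U_0=U_0(\mathbf S)$ be a given score with $E\exp(U_0^2/5)\le2$. There is an estimator that does not use the law of $\mathbf S$ and satisfies, throughout $\mathcal C$,*
$$\sup_{|u|\le1}E|\hat\eta(u)-\eta(u)|\le C\{n^{-r/(2r+1)}+E|U-U_0|^r\}.$$

*(ii) Under (A4), there is an estimator that does not use the law of $\mathbf S$ and satisfies, throughout $\mathcal C$,*
$$\sup_{|u|\le1}E|\hat\eta(u)-\eta(u)|\le C\big[n^{-r/(2r+1)}+\{s\log(np)/n\}^{r/2}\big].$$
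*In the special case (A3), the lower bound $c\psi_n$ still holds.*

*(iii) Under (A4), if the coordinates of $\mathbf S$ are independent and identically distributed, then $R_\eta(\mathcal M)\ge c\Delta_n$, even when their law is known.*

Part (i) applies to any score fitted on independent data that meets the exponential moment bound. Its error enters the link estimate only through the $r$th power. Parts (ii) and (iii) extend the polynomial gap in the example above to discrete genotypes.

## 5. Algorithm

This section defines the estimators for Theorems 1 and 2. Those for Theorem 3 are constructed in Section 7.3.

Let $a_0>0$ be the lower bound on $a$ implied by $|\eta|\le L$. Define
$$\mathcal Z=\Big\{\int\mathbf w\,\tilde a:\ \tilde a\text{ measurable},\ a_0\le\tilde a\le\tfrac12\Big\},\qquad \mathcal K=\{\tilde\rho\,\mathbf z\mathbf z^{\mathrm T}:0\le\tilde\rho\le1,\ \mathbf z\in\mathcal Z\}.$$
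Let $c_1$ be the constant of Lemma 1, and put $c_2=c_1/\sqrt{m+1}$. Set $\omega_n=n^{-1/2}$ in $\mathcal C$ and $\omega_n=n^{-1/2}\vee\Delta_n$ in $\mathcal M$. Matrix distances are in operator norm. Take disjoint groups of subjects $I_0,\dots,I_4$, each of size $\lfloor n/5\rfloor$.

**Step 0.** Estimate $\kappa_0,\dots,\kappa_m$ in (3) by averages over $I_0$. Let $\hat\jmath$ maximize $|\hat\kappa_j|$. Put $\hat\kappa=\hat\kappa_{\hat\jmath}$ if its modulus is at least $c_2/2$, and $\hat\kappa=c_2/2$ otherwise.

**Step 1.** For $l=1,2,3$, let $\mathbf R^{(l)}$ be the average of $Y_1w_{\hat\jmath}(V_1)\mathbf S/\{\hat\kappa f_1(V_1)\}$ over $I_l$. Obtain $\hat{\boldsymbol\beta}$ by keeping the $s$ entries of $\mathbf R^{(1)}$ of largest modulus and projecting onto the unit ball.

**Step 2.** In $\mathcal C$, compute the sample version $\hat{\boldsymbol\Gamma}$ of (4) on $I_0$ and take
$$\hat\theta\in\arg\min_{0\le t\le1}\big[t+2c_1^{-2}\operatorname{dist}\{\hat{\boldsymbol\Gamma}(t),\mathcal K\}\big].$$
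In $\mathcal M$, let $\hat\theta$ be $\sum_{j\in J}R^{(2)}_jR^{(3)}_j$, clipped to $[0,1]$, where $J=\{j:n(R_j^{(1)})^2\ge\lambda_n\}$. Here $\lambda_n=0$ if $s>\sqrt p$. Otherwise $\lambda_n=C_1\log(1+p/s^2)$ for a large constant $C_1$.

**Step 3.** Put $\hat{\boldsymbol\alpha}=(1,\mathbf R^{(1)\mathrm T})^{\mathrm T}/(1+\hat\theta)^{1/2}$. Let $\hat\sigma^2$ be $\hat\theta-2\hat{\boldsymbol\beta}^{\mathrm T}\mathbf R^{(2)}+\|\hat{\boldsymbol\beta}\|^2$, clipped to $[0,4]$.

**Step 4.** Put $h_*=(\psi_n+\omega_n)^{1/r}$ and $h^2=h_*^2+4\hat\sigma^2/\ell_n$. Compute (5) on $I_4$. Clip it to the range allowed by $|\eta|\le L$, and let $\hat\eta$ be its logit.

The high-dimensional work consists of averaging and thresholding. The minimization in Step 2 has fixed dimension.

## 6. Conclusion

For a longitudinal single-index model with an exogenous phenotype and standard normal time-invariant covariates, we have found exactly what a constant nonnegative correlation contributes to the minimax rate. It removes the cost of estimating the strength of the genetic score. For links of bounded variation, a polynomial gain persists with discrete genotypes.

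The results require a known phenotype density with full support, and a correct correlation model for one pair of visits. They do not cover a high-dimensional linear part outside the link. The estimators use $r$, $s$ and constants obtained by compactness. They establish what is attainable, and we make no claim about their finite-sample performance.

## 7. Technical Proofs

Section 7.1 proves the upper bounds in Theorems 1 and 2. Section 7.2 proves all lower bounds, and Section 7.3 proves the upper bounds in Theorem 3.

The links satisfying (A1) form a compact set under locally uniform convergence, which on this set also gives locally uniform convergence of $\eta'$. The condition $\int|\eta'|\le L$ defines a closed subset. We repeatedly use the following consequence of the finite subcover property.

**Compactness principle.** Let $G_1\le G_2\le\cdots$ be continuous functions on a compact space. If at each point some $G_m$ is positive, then a single $G_m$ is bounded below by a positive constant.

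### 7.1. Proof of the Upper Bounds in Theorems 1 and 2

Let $q=\max\{r,r/(r-2)\}$, and write $\|X\|_q=(E\|X\|^q)^{1/q}$. Lemmas 2 and 3 below give $\|\hat\theta-\theta\|_q\le C\omega_n$. Together with Lemma 3(a), this yields $E|\mathbf v^{\mathrm T}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)|\le C\omega_n$ for every unit vector $\mathbf v$.

Since $\sigma^2=\theta-2\hat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta+\|\hat{\boldsymbol\beta}\|^2\le4$, the same lemmas give

$$\|\hat\sigma^2-\sigma^2\|_q\le C\omega_n,\qquad\|\sigma\|_q\le C\epsilon_n.\tag{6}$$

Condition on $I_0,\dots,I_3$, write $t=\hat\sigma^2$, and fix $|u|\le1$.

*Bias.* Substitute $x=V_1+\mathbf S^{\mathrm T}\hat{\boldsymbol\beta}-u$. The mean of (5) is
$$\int K_t(x)P_{\sigma^2}\mu(u+x)\,dx=M(t-\sigma^2),\qquad M(\delta):=\int K_\delta(x)\mu(u+x)\,dx.$$
The Schwartz function $H_0$ has integral one and all higher moments zero. A Taylor expansion of $e^{-x^2/16}\mu(u+x)$ therefore gives $|M(0)-\mu(u)|\le Ch^r$.

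The heat equation gives $M'(\delta)=-\frac12\int K_\delta(x)\mu''(u+x)dx$. For $\delta\le0$ we have $\int|K_\delta|\le\int|K_0|\le C$. For $0\le\delta\le h^2\wedge4$, the subscript of $H$ in $K_\delta$ lies in $[0,1]$, so again $\int|K_\delta|\le C$.

Hence the bias is at most $C(h^r+|t-\sigma^2|)$ on the event $\{t-\sigma^2\le h^2\}$. By (6) and $h^2\ge\omega_n^{2/r}$, this event fails with probability at most $C\omega_n^{q(1-2/r)}\le C\omega_n$. Also by (6),
$$Eh^r\le C\{h_*^r+(\epsilon_n^r+\omega_n^{r/2})\ell_n^{-r/2}\}\le C(\psi_n+\omega_n).$$

*Variance.* The variable $\mathbf S^{\mathrm T}\hat{\boldsymbol\beta}$ is normal with variance at most one. Thus (A2) gives
$$E\{1/f_1(x+u-\mathbf S^{\mathrm T}\hat{\boldsymbol\beta})\}\le Ce^{(x+u)^2/10}\le Ce^{x^2/8}.$$
By Plancherel's identity, the variance of (5) is at most
$$\frac Cn\int K_t(x)^2e^{x^2/8}dx\le\frac{Ce^{2t/h^2}}{nh}\le\frac{Ce^{\ell_n/2}}{nh_*}.$$
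The definition of $h_*$ gives
$$nh_*^{2r+1}\ge\max\{1,\ n\epsilon_n^{2r+1}\ell_n^{-r-1/2}\}\ge ce^{\ell_n/2}.$$
The variance is therefore at most $Ch_*^{2r}$.

After clipping, the error is bounded and the logit is Lipschitz. Hence $E|\hat\eta(u)-\eta(u)|\le C(\psi_n+\omega_n)$. Since $n^{-1/2}\le\psi_n$, both upper bounds follow. □

**Lemma 1.** *There are $m$ and $c_1>0$ such that $\mathbf x=\int\mathbf wP_\tau\mu'$ satisfies $\operatorname{dist}(\mathbf x,\mathbb R\mathbf z)\ge c_1$ for all $\eta$ satisfying (A1), all $\tau\in[0,1]$ and all $\mathbf z\in\mathcal Z$.*

**Proof of Lemma 1.** Give the set $\{a_0\le\tilde a\le1/2\}$ the weak-* topology of $L^\infty$, in which it is compact. Since $z_0\ge a_0$, the distance is continuous in $(\eta,\tau,\tilde a)$. It is also nondecreasing in $m$.

Suppose that it vanishes for all $m$, and put $\lambda=x_0/z_0$. The bounded function $P_\tau\mu'-\lambda\tilde a$ is then orthogonal to every polynomial multiple of $\phi_3$. By completeness of the Hermite polynomials, it vanishes almost everywhere.

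Since $P_\tau\mu$ is bounded and $\tilde a\ge a_0$, we must have $\lambda=0$. So $P_\tau\mu'=0$. The operator $P_\tau$ is injective on bounded continuous functions, so $\mu'=0$. This contradicts (A1), and the compactness principle applies. □

**Lemma 2.** *In $\mathcal C$, the estimator of Step 2 satisfies $\|\hat\theta-\theta\|_q\le Cn^{-1/2}$.*

**Proof of Lemma 2.** Let $t\le\theta$ and $\tau=\theta-t$. In law, $U=\sqrt tN'+\sqrt\tau N$ with independent standard normal $N,N'$. Convolution with the law of $\sqrt tN'$ turns $\phi_{3-t}$ into $\phi_3$. Convolution with the law of $\sqrt tN'\mathbf 1$ turns $\Phi_t$ into $\phi_3\otimes\phi_3$. Put
$$\boldsymbol\zeta_\mu=\int\mathbf w(v)\mu(v+\sqrt\tau N)dv,\qquad\boldsymbol\zeta_a=\int\mathbf w(v)a(v+\sqrt\tau N)dv.$$
Then (1), (2) and (4) give
$$\boldsymbol\Gamma(t)=\operatorname{Cov}(\boldsymbol\zeta_\mu)+\rho E\boldsymbol\zeta_a\boldsymbol\zeta_a^{\mathrm T}.$$
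In particular, $\boldsymbol\Gamma(\theta)\in\mathcal K$.

By Stein's identity, $E(N\boldsymbol\zeta_\mu)=\sqrt\tau\,\mathbf x$. The Cauchy–Schwarz inequality and $\rho\ge0$ then give $\boldsymbol\Gamma(t)\succeq\tau\mathbf x\mathbf x^{\mathrm T}$. For any $\mathbf z\in\mathcal Z$, Lemma 1 provides a unit vector $\mathbf v\perp\mathbf z$ with $\mathbf v^{\mathrm T}\mathbf x\ge c_1$. Evaluating the quadratic form at $\mathbf v$ shows that

$$\operatorname{dist}\{\boldsymbol\Gamma(t),\mathcal K\}\ge c_1^2(\theta-t),\qquad t\le\theta.\tag{7}$$

Let $e_n=\sup_t\|\hat{\boldsymbol\Gamma}(t)-\boldsymbol\Gamma(t)\|$. By (A2), the summands in (4) and their $t$-derivatives are uniformly bounded. Hoeffding's inequality and the bound $\sup_t|X(t)|\le|X(0)|+\int_0^1|X'|$ give $\|e_n\|_q\le Cn^{-1/2}$.

The objective at $t=\theta$ is at most $\theta+2c_1^{-2}e_n$, so $\hat\theta\le\theta+2c_1^{-2}e_n$. If $\hat\theta<\theta$, then (7) gives
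$$\hat\theta+2(\theta-\hat\theta)-2c_1^{-2}e_n\le\theta+2c_1^{-2}e_n.$$
In either case $|\hat\theta-\theta|\le4c_1^{-2}e_n$. □

**Lemma 3.** *Throughout $\mathcal M$, the following hold.*

*(a) For unit vectors $\mathbf v$, both $\|\mathbf v^{\mathrm T}(\mathbf R^{(1)}-\boldsymbol\beta)\|_q$ and $\|\hat{\boldsymbol\beta}^{\mathrm T}(\mathbf R^{(2)}-\boldsymbol\beta)\|_q$ are at most $Cn^{-1/2}$.*

*(b) $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_q\le C\epsilon_n$.*

*(c) The thresholding estimator of Step 2 satisfies $\|\hat\theta-\theta\|_q\le C(n^{-1/2}+\Delta_n)$.*

**Proof of Lemma 3.** Lemma 1 gives $\max_j|\kappa_j|\ge c_2$. Hence $|\hat\kappa-\kappa_{\hat\jmath}|\le C\max_j|\hat\kappa_j-\kappa_j|$ in both cases of Step 0. The vector $\boldsymbol\beta^*=(\kappa_{\hat\jmath}/\hat\kappa)\boldsymbol\beta$ is therefore bounded and $s$-sparse, with $\|\boldsymbol\beta^*-\boldsymbol\beta\|_q\le Cn^{-1/2}$.

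Given $I_0$, (3) shows that $\mathbf R^{(l)}=\boldsymbol\beta^*+\mathbf e^{(l)}$, with independent centered errors. Each summand of $\mathbf R^{(l)}$ is a bounded scalar times $\mathbf S$. Thus
$$E\{\exp(\mathbf v^{\mathrm T}\mathbf e^{(l)})\mid I_0\}\le\exp(C\|\mathbf v\|^2/n)\quad\text{for all }\mathbf v.$$
This proves (a).

The best $s$-sparse approximation to $\mathbf R^{(1)}$ is within $2\max_{|B|\le2s}\|\mathbf e^{(1)}_B\|$ of $\boldsymbol\beta^*$. A union bound over supports and $1/2$-nets of their unit spheres bounds the $L_q$ norm of this maximum by $C\{s\log(ep/s)/n\}^{1/2}$. Projection does not increase the distance to $\boldsymbol\beta$ and keeps it at most two. This proves (b).

For (c), write
$$\sum_{j\in J}R_j^{(2)}R_j^{(3)}-\|\boldsymbol\beta^*\|^2=-\|\boldsymbol\beta^*_{J^c}\|^2+\boldsymbol\beta_J^{*\mathrm T}(\mathbf e_J^{(2)}+\mathbf e_J^{(3)})+\mathbf e_J^{(2)\mathrm T}\mathbf e_J^{(3)}.$$
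Given $I_0$ and $I_1$, the last two terms have $L_q$ norms at most $Cn^{-1/2}$ and $C|J|^{1/2}/n$. If $s>\sqrt p$, the first term is zero and $|J|=p$, which suffices.

Suppose $s\le\sqrt p$. For $j\notin J$ we have $\beta_j^{*2}\le2\lambda_n/n+2(e_j^{(1)})^2$. The first term therefore has $L_q$ norm at most $Cs\lambda_n/n$. For large $C_1$, Minkowski's inequality gives
$$\big\||J|\big\|_q\le s+p(2e^{-c\lambda_n})^{1/q}\le Cs^2.$$
The total error is at most $C(n^{-1/2}+s\lambda_n/n)$. Clipping bounds it by one, and (c) follows. □

### 7.2. Proof of the Lower Bounds

We use the two-point method for mixtures [20, Chapter 2]. Suppose that a real parameter is constant on the components of each of two mixtures, and that the two values differ by $\delta$. Then the minimax absolute risk is at least $c\delta$ if the total variation distance between the mixtures is at most $1/2$, or if their $\chi^2$ divergence is bounded.

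Code the responses as $y_t=2Y_t-1$. A mean function $b$ for $y_t$ corresponds to $\eta=2\operatorname{artanh}b$. Let $b_0$ be the characteristic function of a smooth even density supported in $[-1,1]$. For $h\le1$, define
$$b=b_*b_0,\qquad g(u)=g_*h^r\cos(u/h)\,b_0\{u/(4Th)\}.$$
Here $b_*\le1/(8T)$ is a small constant and $g_*\le b_*\{1-b_0(1)\}/4$.

We use the mean functions $b$, $(b\pm g)/2$, and $Eb(\cdot+U)$ with $U$ centered and of small variance. Each has Hölder norm and total variation at most $Cb_*$, and oscillation at least $cb_*$ on $[-1,1]$. For small $b_*$ and $c_0$, the corresponding links therefore satisfy (A1) and $\int|\eta'|\le L$. So all constructions also apply to Theorem 3.

*The classical terms.* Take conditionally independent responses.

First compare the means $(b\pm g)/2$ at $\boldsymbol\beta=0$, with $h=n^{-1/(2r+1)}$. The $\chi^2$ divergence per subject is at most $C\sum_tEg(V_t)^2\le C/n$. Hence $R_\eta(\mathcal C)\ge cn^{-r/(2r+1)}$.

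Next compare $\boldsymbol\beta=0$ with $\boldsymbol\beta=(n^{-1/2},0,\dots,0)^{\mathrm T}$, both with mean $b$. The divergence per subject is again at most $C/n$, so $R_\alpha(\mathcal C)\ge cn^{-1/2}$. Every lower bound for $\mathcal C$ also holds for $\mathcal M$.

*The term $\Delta_n$.* Here we assume only (A4) with independent and identically distributed coordinates. Put
$$s'=s\wedge\lfloor\sqrt p\rfloor,\qquad\tau=c\,[1\wedge\{s'\log(1+p/s'^2)/n\}]\asymp\Delta_n,$$
with $c\le1$ small. For a uniformly random set $J$ of size $s'$, let $\boldsymbol\beta_J=(\tau/s')^{1/2}\mathbf 1_J$ and $U_J=\mathbf S^{\mathrm T}\boldsymbol\beta_J$. The function $\bar b=Eb(\cdot+U_J)$ does not depend on $J$.

Let $Q_0$ have $\boldsymbol\beta=0$, mean function $\bar b$, and conditionally independent responses. Let $Q_J$ have conditional probabilities
$$2^{-T}\Big[\prod_t\{1+y_t\bar b(V_t)\}+G(U_J)\Big],\qquad G(x)=\sum_ty_t\{b(V_t+x)-\bar b(V_t)\}.$$
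The product is at least $7/8$ and $|G|\le1/4$, so these are valid probabilities. The mean of $y_t$ is $b(V_t+U_J)$, and thus $Q_J\in\mathcal M$.

Fix $(\mathbf V,\mathbf y)$. Then $G$ is $1/8$-Lipschitz and $EG(U_J)=0$. Given $\mathbf S_{J\cap J'}$, the variables $U_J$ and $U_{J'}$ are independent and identically distributed. Hence
$$EG(U_J)G(U_{J'})=\operatorname{Var}[E\{G(U_J)\mid\mathbf S_{J\cap J'}\}]\le\frac{\tau|J\cap J'|}{64s'}.$$
It follows that $\int dQ_J\,dQ_{J'}/dQ_0\le1+\tau|J\cap J'|/s'$. The hypergeometric moment generating function is bounded by the binomial one [10, Theorem 4]. Therefore
$$1+\chi^2(E_JQ_J^n\,\|\,Q_0^n)\le Ee^{n\tau|J\cap J'|/s'}\le\exp\Big\{\frac{s'^2}p(e^{n\tau/s'}-1)\Big\}\le e.$$

For small $c$, we have $b(0)-\bar b(0)\ge c'EU_J^2-CEU_J^4\ge c''\tau$. The values of $\alpha_0$ differ by $1-(1+\tau)^{-1/2}\asymp\tau$. This proves the lower bounds $c\Delta_n$ in Theorem 1 and Theorem 3(iii).

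An interval with coverage $0.95$ contains the alternative value with $Q_0^n$-probability at least $0.95^2/e$, by the Cauchy–Schwarz inequality. It therefore contains both values with $Q_0^n$-probability greater than $1/4$. This proves the last assertion of Theorem 1.

*The term $(\epsilon_n^2/\ell_n)^{r/2}$.* Assume (A3). We may suppose that $s\log(ep/s)$ exceeds a large constant, since otherwise the classical term dominates. Put $\varepsilon=c_3\epsilon_n$ and $h^2=\varepsilon^2/(20\ell_n)$, where $c_3\le1/(4T)$ is small.

Let $s''=s\wedge\lfloor p/4\rfloor$. There are at least $\exp\{cs''\log(p/s'')\}$ binary vectors of weight $s''$ with pairwise Hamming distances at least $s''/2$ [15, Lemma 4.10]. Rescaling gives a set $\mathcal B$ of $s$-sparse vectors of norm $\varepsilon$ such that
$$0\le\boldsymbol\beta^{\mathrm T}\boldsymbol\beta'\le\tfrac34\varepsilon^2\quad(\boldsymbol\beta\ne\boldsymbol\beta'),\qquad\log|\mathcal B|\ge cs\log(ep/s)\ge cn\epsilon_n^2.$$

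Draw $\boldsymbol\beta$ uniformly from $\mathcal B$. We compare the means $(b\pm g)/2$, with conditionally independent responses. Such data can be generated as follows. For each subject, draw a uniformly random set $D$ of visits. Writing $u_t=V_t+U$, give $y_t$ the mean $\pm g(u_t)$ if $t\in D$ and $b(u_t)$ otherwise. We reveal $D$, which can only make testing easier.

As reference measure, take the covariate law times the uniform law of $(D,\mathbf y)$. One subject then has density
$$\prod_{t\notin D}\{1+y_tb(u_t)\}\prod_{t\in D}\{1\pm y_tg(u_t)\}=p_\beta\pm d_\beta,$$
where $p_\beta$ and $d_\beta$ are the parts even and odd in $g$. The function $p_\beta\ge1/2$ is a probability density. Reversing the signs of $(y_t)_{t\in D}$ preserves $p_\beta$ and changes the sign of $d_\beta$. Since $b$ and $g$ are uniformly Lipschitz, $\chi^2(p_\beta\|p_0)\le C\varepsilon^2$, where $p_0$ corresponds to $\boldsymbol\beta=0$.

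Let primes refer to $\boldsymbol\beta'$. Averaging over $\mathbf y$ gives
$$\int d_\beta d_{\beta'}=2^{-T}\sum_D\ \sum_{O\subset D,\ |O|\text{ odd}}E\prod_{t\notin D}\{1+b(u_t)b(u_t')\}\prod_{t\in O}g(u_t)g(u_t').$$
The bounded densities in (A2) give $E|g(u_t')|\le Cg_*h^{r+1}$. Consequently
$$\gamma_0:=\max_\beta\int d_\beta^2\le Cg_*^2h^{2r+1}\le C\varepsilon^2.$$

Now let $\boldsymbol\beta\ne\boldsymbol\beta'$ and condition on $(\mathbf V,U')$. As a function of $U$, the product
$$\prod_{t\notin D}\{1+b(u_t)b(u_t')\}\prod_{t\in O}g(u_t)$$
is the Fourier transform of a complex measure of total variation at most $Cg_*h^r$. Each factor $g$ contributes a frequency within $1/(4Th)$ of $\pm1/h$. Since $|O|$ is odd, every frequency of the product has modulus at least $3/(4h)-T\ge1/(2h)$.

The conditional law of $U$ is normal with variance at least $7\varepsilon^2/16$. The conditional mean of the product therefore has modulus at most $Cg_*h^re^{-\varepsilon^2/(20h^2)}$. Integrating the remaining factors $g(u_t')$ gives
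$$\gamma_1:=\max_{\beta\ne\beta'}\Big|\int d_\beta d_{\beta'}\Big|\le Cg_*^2h^{2r+1}e^{-\ell_n}\le Cg_*^2/n.$$

By Lemma 4 below, both mixtures have $\chi^2$ divergence at most
$$e^{Cg_*^2}-1+|\mathcal B|^{-1/2}e^{Cn\varepsilon^2}$$
from a common law. For small $c_3$, the last term is at most $|\mathcal B|^{-1/4}$. For small $g_*$ and large $|\mathcal B|$, the sum is at most $1/4$. The two mixtures are then within total variation distance $1/2$. Their values of $\eta(0)$ differ by at least $ch^r\asymp(\epsilon_n^2/\ell_n)^{r/2}$. This completes the lower bounds. □

**Lemma 4.** *With the notation above, let $\bar p_n=E_\beta p_\beta^{\otimes n}$ and $\bar p_n^\pm=E_\beta(p_\beta\pm d_\beta)^{\otimes n}$. Then*
$$\chi^2(\bar p_n^\pm\|\bar p_n)\le e^{2n\gamma_1}-1+|\mathcal B|^{-1/2}\exp(2n\gamma_0+Cn\varepsilon^2).$$

**Proof of Lemma 4.** For $A\subset\{1,\dots,n\}$, put
$$D_A=E_\beta\prod_{i\in A}d_\beta(x_i)\prod_{i\notin A}p_\beta(x_i).$$
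Then $\bar p_n^\pm-\bar p_n=\sum_{A\ne\emptyset}(\pm1)^{|A|}D_A$. If $A\ne A'$, apply the sign reversal to a subject in their symmetric difference. This shows that $\int D_AD_{A'}/\bar p_n=0$.

Let $|A|=j$. Since $p_\beta\ge1/2$, we have $\bar p_n\ge2^{-j}\bar p_{n-j}(x_{A^c})$. Expand $D_A^2$ as an average over pairs $(\boldsymbol\beta,\boldsymbol\beta')$ and integrate over $x_A$. Separating equal and unequal pairs gives
$$\int\frac{D_A^2}{\bar p_n}\le2^j\Big(\gamma_1^j+\gamma_0^j\int\frac{\Sigma}{\bar p_{n-j}}\Big),\qquad\Sigma=|\mathcal B|^{-2}\sum_\beta\big(p_\beta^{\otimes(n-j)}\big)^2.$$
Because $\Sigma^{1/2}\le\bar p_{n-j}$, the Cauchy–Schwarz inequality gives
$$\int\frac\Sigma{\bar p_{n-j}}\le\int\Sigma^{1/2}\le\Big(\int\frac{\Sigma}{p_0^{\otimes(n-j)}}\Big)^{1/2}\le|\mathcal B|^{-1/2}e^{Cn\varepsilon^2}.$$
Summing over nonempty $A$ by the binomial theorem proves the lemma. □

### 7.3. Proof of the Upper Bounds for General Covariates

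**Proof of Theorem 3(i).** In this subsection, $w_0,w_1,\dots$ are smooth compactly supported functions whose span is dense in $L^1(\mathbb R)$, and $w_0$ is a probability density. Let $\mathbf w=(w_0,\dots,w_m)^{\mathrm T}$, with $m$ from Lemma 5 below. Put $\mathbf z=\int\mathbf wa$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf z^\perp$. The letter $D$ now denotes differentiation.

Put $W=U-U_0$ and $\varsigma=(E|W|^r)^{1/r}$. Fix a small constant $\delta\le1$, chosen below. The final estimator is clipped, so we may assume that $\varsigma$ is at most a sufficiently small constant multiple of $\delta$.

For $\boldsymbol\nu\in\mathbb R^k$, write $\nu(x)=1+\sum_{j=1}^k\nu_jx^j$. Define $\boldsymbol\nu^0$ by
$$\nu^0(x)\sum_{l=0}^kEW^lx^l/l!=1+O(x^{k+1}).$$
Then $|\nu_j^0|\le C\varsigma^j$ and $\nu_1^0=EU_0$. For any function $G$ with bounded Hölder norm of order $r$,

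$$\sup_x|\nu^0(D)EG(x+W)-G(x)|\le C\varsigma^r.\tag{8}$$

To see this, expand $G^{(j)}(x+W)$ to order $k-j$. The polynomial terms cancel by the definition of $\boldsymbol\nu^0$. The $j$th remainder contributes at most $C|\nu_j^0|\varsigma^{r-j}$.

*Step 1: an estimating equation for $\boldsymbol\nu^0$.* Put $\bar\mu=E\mu(\cdot+W)$ and $\bar F=EF(\cdot+W,\cdot+W)$. Define
$$\mathbf A(\boldsymbol\nu)=\int\mathbf w\,\nu(D)\bar\mu,\qquad\mathbf B(\boldsymbol\nu)=\iint\mathbf w(v_1)\mathbf w(v_2)^{\mathrm T}\nu(D_1+D_2)\bar F,\qquad\boldsymbol\Gamma=\mathbf B-\mathbf A\mathbf A^{\mathrm T}.$$
Move the derivatives onto $\mathbf w$. The coefficients of $\mathbf A$ and $\mathbf B$ are then expectations of
$$\frac{Y_1\varphi(V_1+U_0)}{f_1(V_1)}\quad\text{and}\quad\frac{Y_1Y_2\,\tilde\varphi(V_1+U_0,V_2+U_0)}{f(V_1,V_2)}$$
for known bounded, compactly supported $\varphi$ and $\tilde\varphi$. By (A2), the second moments are at most $CE\exp\{(|U_0|+C)^2/6\}\le C'$.

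Let $\hat{\boldsymbol\Gamma}$ and $\bar U_0$ be the sample versions of $\boldsymbol\Gamma$ and $EU_0$, computed on half of the subjects. Then
$$e_n:=\sup_{\|\boldsymbol\nu\|\le1}\|\hat{\boldsymbol\Gamma}(\boldsymbol\nu)-\boldsymbol\Gamma(\boldsymbol\nu)\|+|\bar U_0-EU_0|+\varsigma^r$$
satisfies $Ee_n\le C(n^{-1/2}+\varsigma^r)$.

Apply (8) to $\mu$ and to $x\mapsto F(v_1+x,v_2+x)$. This gives $\boldsymbol\Gamma(\boldsymbol\nu^0)=\rho\mathbf z\mathbf z^{\mathrm T}+O(\varsigma^r)$. The map $\boldsymbol\Gamma$ is quadratic, and its coefficients are within $O(\varsigma)$ of their values at $W=0$. Hence

$$\boldsymbol\Gamma(\boldsymbol\nu^0+\mathbf d)=\rho\mathbf z\mathbf z^{\mathrm T}+\boldsymbol\Lambda(\mathbf d)+O(\varsigma^r+\varsigma\|\mathbf d\|+\|\mathbf d\|^2),\tag{9}$$

where
$$\boldsymbol\Lambda(\mathbf d)=\sum_{j=1}^kd_j\iint\mathbf w(v_1)\mathbf w(v_2)^{\mathrm T}\{(D_1+D_2)^jF-\mu^{(j)}\otimes\mu-\mu\otimes\mu^{(j)}\}.$$

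*Step 2: estimation of $\boldsymbol\nu^0$.* Let $H$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Define
$$\hat\mu_{j,h}(u)=(-1)^jh^{-j-1}\,\mathbb E_n\big[Y_1H^{(j)}\{(V_1+U_0-u)/h\}/f_1(V_1)\big].$$
Its mean is $\int H(x)\bar\mu^{(j)}(u+hx)dx$. For $h\le1$ and $u$ in a fixed compact set, its variance is at most $C/(nh^{2j+1})$.

On the first half of the sample, compute $\hat\mu_{0,h}$ with a small fixed $h$. Clip it to the allowed range of $\mu$, and substitute it for $\mu$ in $\mathbf z$. By Chebyshev's inequality, the resulting $\hat{\mathbf z}$ satisfies $\|\hat{\mathbf z}-\mathbf z\|\le\delta$ with probability at least $1-C/n$.

Let $(\hat{\boldsymbol\nu},\tilde\rho,\tilde{\mathbf z})$ minimize
$$|\nu_1-\bar U_0|+\|\hat{\boldsymbol\Gamma}(\boldsymbol\nu)-\tilde\rho\tilde{\mathbf z}\tilde{\mathbf z}^{\mathrm T}\|\quad\text{over}\quad\|\boldsymbol\nu\|\le\delta,\quad0\le\tilde\rho\le1,\quad\|\tilde{\mathbf z}-\hat{\mathbf z}\|\le\delta.$$
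On the event above, $(\boldsymbol\nu^0,\rho,\mathbf z)$ is feasible, so the minimum is at most $Ce_n$. Put $\mathbf d=\hat{\boldsymbol\nu}-\boldsymbol\nu^0$ and $\mathbf X=\tilde\rho\tilde{\mathbf z}\tilde{\mathbf z}^{\mathrm T}-\rho\mathbf z\mathbf z^{\mathrm T}$. Then $|d_1|\le Ce_n$, and (9) gives
$$\|\mathbf X-\boldsymbol\Lambda(\mathbf d)\|\le C(\delta\|\mathbf d\|+e_n).$$

We have $\boldsymbol\Pi\mathbf X\mathbf z=\tilde\rho(\tilde{\mathbf z}^{\mathrm T}\mathbf z)\boldsymbol\Pi\tilde{\mathbf z}$, with $\tilde{\mathbf z}^{\mathrm T}\mathbf z\ge c$ and $\|\boldsymbol\Pi\tilde{\mathbf z}\|\le2\delta$. Therefore
$$\|\boldsymbol\Pi\mathbf X\boldsymbol\Pi\|=\tilde\rho\|\boldsymbol\Pi\tilde{\mathbf z}\|^2\le C\delta\|\mathbf X\|\le C\delta(\|\mathbf d\|+e_n).$$
Lemma 5 now gives $\|\mathbf d\|\le C\delta\|\mathbf d\|+Ce_n$, with $C$ independent of $\delta$. Choose $\delta$ so that $C\delta\le1/2$. Since $\mathbf d$ is bounded on the exceptional event, we obtain
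$$E\|\mathbf d\|\le C(n^{-1/2}+\varsigma^r).$$

*Step 3: estimation of the link.* On the second half of the sample, compute
$$\hat\mu=\hat\mu_{0,h}+\sum_{j=1}^k\hat\nu_j\hat\mu_{j,h},\qquad h=\max\Big\{n^{-1/(2r+1)},\ \max_j|\hat\nu_j|^{1/j}\Big\}.$$
Since $|\hat\nu_j|\le h^j$, its conditional standard deviation is at most $C(nh)^{-1/2}\le Cn^{-r/(2r+1)}$.

By (8), $\hat\nu(D)\bar\mu=\mu+O(\varsigma^r+\|\mathbf d\|)$ uniformly. The conditional bias is thus at most $C(h^r+\varsigma^r+\|\mathbf d\|)$. Since $r/j\ge1$ and $\mathbf d$ is bounded,
$$h^r\le n^{-r/(2r+1)}+C(\varsigma^r+\|\mathbf d\|).$$
Clipping and taking the logit proves (i). □

**Lemma 5.** *There are $m$ and $c>0$ such that $\|\boldsymbol\Pi\boldsymbol\Lambda(\mathbf d)\boldsymbol\Pi\|\ge c\|(d_2,\dots,d_k)\|$ for all $\mathbf d$, all $\rho\in[0,1]$, and all links in Theorem 3.*

**Proof of Lemma 5.** In $\boldsymbol\Lambda(\mathbf d)$, the terms with an undifferentiated factor $\mu$ cancel. Those with an undifferentiated factor $a$ are removed by $\boldsymbol\Pi$. The remaining kernel is
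$$\lambda_d=Q_d(D_1,D_2)(\mu'\otimes\mu'+\rho\,a'\otimes a'),\qquad Q_d(x,y)=\sum_{j=2}^kd_j\frac{(x+y)^j-x^j-y^j}{xy}.$$
Normalize $(d_2,\dots,d_k)$ to have norm one, so that $Q_d$ is a nonzero polynomial. The norm in the lemma is continuous in $(\eta,\rho,\mathbf d)$ and nondecreasing in $m$.

Suppose that it vanishes for all $m$. By density, $\iint(\varphi\otimes\tilde\varphi)\lambda_d=0$ for all $\varphi,\tilde\varphi\in L^1$ orthogonal to $a$.

Any $\varphi\in L^1$ can be made orthogonal to $a$ by subtracting a multiple of $w_0(\cdot-x)$. The multiple is bounded in $x$, because $a\ge a_0$. Since $\mu'$ and $a'$ are integrable, integration by parts shows that the integrals of $w_0(\cdot-x)$ against $\mu^{(j)}$ and $a^{(j)}$ tend to zero as $x\to\infty$, for $1\le j\le k$. The identity therefore holds for all $\varphi,\tilde\varphi\in L^1$, and so $\lambda_d=0$.

The function $\mu'\otimes\mu'+\rho a'\otimes a'$ is integrable. Its Fourier transform is continuous and vanishes off the zero set of a nonzero polynomial, so it vanishes everywhere. The function itself is then zero. On the diagonal this gives $\mu'^2+\rho a'^2=0$, contradicting (A1). The compactness principle completes the proof. □

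**Proof of the upper bound in Theorem 3(ii).** We construct a score by least squares on half of the subjects and apply (i) to the other half.

Let $(\tilde\mu,\tilde{\boldsymbol\beta})$ be any admissible pair. Put $\tilde U=\mathbf S^{\mathrm T}\tilde{\boldsymbol\beta}$, $W=U-\tilde U$ and $\Omega=\{|\tilde U|\le M,|W|\le M\}$. Let $(W^\circ,\Omega^\circ)$ be an independent copy. By (A4) and the Cauchy–Schwarz inequality, for a large constant $M$,

$$E(W-W^\circ)^2\mathbf 1_{\Omega\cap\Omega^\circ}\ge\{2c_S-CP(\Omega^c)^{1/2}\}\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge c_S\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2.\tag{10}$$

There is also a constant $M_1$ such that

$$\int_{-M_1}^{M_1}\{\mu(v+x)-\mu(v+y)\}^2dv\ge c(x-y)^2\quad\text{for }|x|,|y|\le M.\tag{11}$$

Indeed, the integral divided by $(x-y)^2$ extends continuously to $x=y$. It vanishes for every $M_1$ only if $\mu$ is periodic or constant. A periodic function of bounded variation on $\mathbb R$ is constant, so the compactness principle gives (11).

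Define
$$\mathcal E=E\big[\mathbf 1\{|V_1|\le M+M_1\}\{\tilde\mu(V_1+\tilde U)-\mu(V_1+U)\}^2\big].$$
By (A2),
$$\mathcal E\ge cE\Big[\mathbf 1_\Omega\int_{-M_1}^{M_1}\{\tilde\mu(v)-\mu(v+W)\}^2dv\Big].$$
Apply this to both copies and eliminate $\tilde\mu$ by the triangle inequality. Then (10) and (11) give $\mathcal E\ge c\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2$.

Now form a finite class $\mathcal F$ of admissible pairs. Use an $n^{-1}$-net for the sparse unit ball. For the links, use an $n^{-1/3}$-net in the supremum norm on $|u|\le M+M_1+\sqrt{2\log n}$. The links are uniformly Lipschitz, so
$$\log|\mathcal F|\le C\{s\log(np)+n^{1/3}\log n\},\qquad\min_{\mathcal F}\mathcal E\le Cn^{-2/3}.$$

Choose $(\tilde\mu,\tilde{\boldsymbol\beta})\in\mathcal F$ by least squares for $Y_1$, using the subjects with $|V_1|\le M+M_1$. The excess squared loss is bounded, has mean $\mathcal E$, and has variance at most $4\mathcal E$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
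$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C\mathcal E\le C\{s\log(np)/n+n^{-2/3}\log n\}.$$
On the exceptional event, $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|\le2$.

Conditionally on $\tilde{\boldsymbol\beta}$, (A4) shows that $U_0=\mathbf S^{\mathrm T}\tilde{\boldsymbol\beta}$ satisfies $E\exp(U_0^2/5)\le(3/5)^{-1/2}<2$ and $E|U-U_0|^r\le C\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^r$. Apply (i) conditionally and take expectations. Since $(n^{-2/3}\log n)^{r/2}\le Cn^{-r/(2r+1)}$, the bound follows. □

## References

[1] Alquier, P. and G. Biau (2013). Sparse single-index model. *Journal of Machine Learning Research 14*, 243–280.

[2] Carroll, R. J. and P. Hall (2004). Low order approximations in deconvolution and regression with errors in variables. *Journal of the Royal Statistical Society: Series B 66*, 31–46.

[3] Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics 45*, 923–958.

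[4] Delaigle, A., P. Hall, and A. Meister (2008). On deconvolution with repeated measurements. *Annals of Statistics 36*, 665–685.

[5] Delaigle, A., P. Hall, and P. Qiu (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *Journal of the Royal Statistical Society: Series B 68*, 201–220.

[6] Fan, J. and Y. K. Truong (1993). Nonparametric regression with errors in variables. *Annals of Statistics 21*, 1900–1925.

[7] Gaïffas, S. and G. Lecué (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics 1*, 538–573.

[8] Green, B., H. Lian, Y. Yu, and T. Zu (2023). Semiparametric penalized quadratic inference functions for longitudinal data in ultra-high dimensions. *Journal of Multivariate Analysis 196*, 105175.

[9] Härdle, W. and T. M. Stoker (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association 84*, 986–995.

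[10] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

[11] Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

[12] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics 20*, 69–76.

[13] Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics 97*, 145–177.

[14] Liang, K.-Y. and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. *Biometrika 73*, 13–22.

[15] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

[16] Prentice, R. L. and L. P. Zhao (1991). Estimating equations for parameters in means and covariances of multivariate discrete and continuous responses. *Biometrics 47*, 825–839.

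[17] Qu, A., B. G. Lindsay, and B. Li (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika 87*, 823–836.

[18] Sawaya, K., Y. Uematsu, and M. Imaizumi (2024). High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812.

[19] Schennach, S. M. (2013). Regressions with Berkson errors in covariates—A nonparametric approach. *Annals of Statistics 41*, 1642–1668.

[20] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[21] Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli 24*, 3683–3710.

[22] Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika 90*, 43–52.
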